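\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}

\title{On the AWGN Two-Way Relay Channel at Low SNR: A Small Downlink Margin Makes the Cut-Set Bound Tight to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the full-duplex additive white Gaussian noise two-way relay channel with no direct link, where the users may adapt their inputs to what they have received. A relay that decodes both messages falls short of the sum of the two uplink capacities by a multiple-access penalty $\Delta$. We show that for each $\eta>0$ there is a constant $K$, independent of all powers and noise levels, such that both users come within $\eta\Delta$ of the cut-set bound whenever each downlink capacity exceeds the corresponding uplink capacity by a margin of $K\Delta$. This determines the capacity region to second order when all signal-to-noise ratios (SNRs) tend to zero in fixed proportions, except when the smaller margin is exactly zero. At low total uplink SNR $P$, we also show that (i) a margin of order $P\log(1/P)$ suffices without adaptation, and (ii) adaptive users of comparable SNRs can recover a fixed fraction of $\Delta$ with a relay that forwards no noise.
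\end{abstract}

\section{Introduction}

We consider the additive white Gaussian noise two-way relay channel (AWGN TWRC), in which two users that cannot hear each other swap messages with the help of a relay. The users reach the relay over a multiple-access \emph{uplink}, and the relay answers over a broadcast \emph{downlink}. Our subject is the capacity region at low SNR.

Knopp~\cite{knopp} and Oechtering et al.~\cite{oech} studied \emph{complete-decode-forward} (CDF), in which the relay decodes both messages. CDF is \emph{downlink optimal}: it needs no downlink capacity beyond the message rates. On the uplink, its sum rate is less than the sum of the two single-user capacities by an amount $\Delta$, which we call the \emph{multiple-access penalty}.

Narayanan et al.~\cite{nws} and Nam et al.~\cite{ncl} avoided most of this penalty at high SNR by \emph{functional-decode-forward} (FDF), in which the relay decodes only a sum of lattice codewords. The region in~\cite{ncl} is within half a bit per user of the cut-set bound. Scaled lattices~\cite{zg} and non-Gaussian inputs~\cite{lim} give further improvements. Ong, Kellett, and Johnson~\cite{okj} compared CDF with three lattice-based FDF schemes, and found CDF to be the best of the four when both users have low SNR.

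Compress-forward~\cite{rw,gtn} avoids the penalty if the downlink can carry a fine description of every uplink output. Ozarow's scheme~\cite{oz} removes most of it at low SNR if those outputs are fed back to the users. Neither applies when the downlink also has low SNR, since it then carries a vanishing number of bits per uplink output.

This leaves the question of whether the penalty at low SNR belongs to the channel or only to the schemes. Suppose that both uplink SNRs equal $x$ and both downlink SNRs equal $\kappa x$, with $\kappa>1$ fixed. Up to $O(x^3)$, CDF gives the sum rate $x-x^2$ nats, and the cut-set bound is $x-x^2/2$. The second-order term fixes the bandwidth needed near the minimum energy per bit~\cite{verdu}, so the two bounds differ by a factor of two in bandwidth. No earlier scheme known to us improves this term. We show that the cut-set value is the correct one.

We prove the following:
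\begin{enumerate}
\item With adaptive users, as allowed in the models of~\cite{ncl,okj}, a downlink margin of $K(\eta)\Delta$ brings both users within $\eta\Delta$ of the cut-set bound. The constant is the same for all uplink SNRs, however asymmetric (Theorem~\ref{thm:main}).
\item Consequently, when all SNRs tend to zero in fixed proportions and the smaller margin is not zero, the cut-set bound is the capacity region to second order (Corollary~\ref{cor:wide}).
\item For small total uplink SNR $P$, non-adaptive users attain the rates in 1) if the margin is at least $K'(\eta)P\log(1/P)$ (Theorem~\ref{thm:nonad}).
\item With adaptive users of low and comparable SNRs, a downlink-optimal scheme beats CDF by a fixed fraction of $\Delta$ (Theorem~\ref{thm:fdf}).
\end{enumerate}

In our main scheme, which we call \emph{selective-compress-forward} (SCF), each user sends short packets in a sparse set of time slots. The choice of slots carries information, and this makes up for the rate that bursty signalling would otherwise lose. Nearly all of the penalty then comes from the rare slots in which the users collide. The relay decodes and announces the slot patterns, after which the users help it to decode almost all packets. It quantizes its observations only for pairs of colliding packets.

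Several ingredients are known. G\"und\"uz et al.~\cite{gtn} combined partial decoding with compression for this channel, and theirs is the closest earlier scheme. Resolving uncertainty in a later block goes back to Ahlswede~\cite{ahl}, and using feedback to single out the ambiguous slots to Gaarder and Wolf~\cite{gw}. Our downlink code is Tuncel's~\cite{tuncel}. Theorem~\ref{thm:fdf} uses the parity-comparison protocol from secret-key agreement~\cite{maurer,gm} and the K\"orner--Marton code~\cite{km}.

\section{Channel Model}

Users 1 and 2 send $X_1$ and $X_2$, and the relay receives $Y=X_1+X_2+Z$. At the same time the relay sends $X_0$, and user $i$ receives $X_0+Z_i$. The noises are real, white, Gaussian, and mutually independent. We normalize $Z$ to unit variance and write $N_i$ for the variance of $Z_i$. In $n$ channel uses, node $i\in\{0,1,2\}$ may spend energy $nP_i$, where $P_i>0$.

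User $i$ holds a uniform message $W_i$ of $nR_i$ nats, independent of the other message. The relay's input is a function of its past outputs. A user's input is a function of its message and its past outputs; the user is \emph{non-adaptive} if it ignores the latter. We call $(R_1,R_2)$ achievable if, at rates arbitrarily close to it, each user can recover the other's message with vanishing error probability. The achievable pairs form the capacity region.

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $j$ always denotes the user other than $i$. The uplink and downlink capacities available to $W_i$ are $C_i=C(P_i)$ and $D_i$, where $D_1=C(P_0/N_2)$ and $D_2=C(P_0/N_1)$. With $P=P_1+P_2$, the penalty and the \emph{margin} are
\begin{align}
\Delta&=C_1+C_2-C(P)=C\Big(\frac{P_1P_2}{1+P}\Big)\le\frac{P_1P_2}{2},\label{eq:delta}\\
s&=\min\{D_1-C_1,\;D_2-C_2\}.
\end{align}

\section{Existing Results}

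\subsection{Capacity Outer Bound}

\begin{theorem}[Cut-set bound, see \cite{ncl}]\label{thm:cut}
Every achievable pair satisfies $R_i\le\min\{C_i,D_i\}$ for $i=1,2$.
\end{theorem}

\subsection{Complete-Decode-Forward}

\begin{theorem}[\cite{knopp,oech,okj}]\label{thm:cdf}
CDF achieves every pair that satisfies the cut-set bound and $R_1+R_2\le C(P)$.
\end{theorem}

If $s\le-\Delta$, the last constraint is redundant, and CDF achieves the capacity region.

\subsection{Downlink Coding with Side Information}

We put Tuncel's code~\cite{tuncel} in a form that lets us work on the uplink alone. A \emph{protocol} divides $n$ uplink uses into a fixed number of rounds. After each round the relay \emph{announces} a discrete index, which both users receive instantly and without error. Just before this, each user forms a list of candidates for the index, of prescribed maximum size, from its message and the earlier announcements. The protocol fails if an index is missing from a list or if a message is decoded wrongly. The \emph{load} $L_i$ is the sum over all rounds of the logarithm of user $j$'s prescribed list size, divided by $n$.

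We call given powers, rates, and loads \emph{attainable} if, for every $\zeta>0$, there are protocols with powers at most $P_i+\zeta$, rates at least $R_i-\zeta$, loads at most $L_i+\zeta$, and failure probability tending to zero as $n\to\infty$. A user that would exceed its energy budget falls silent, and this counts as a failure. Shared randomness is therefore harmless, as a good realization can be fixed at the end.

\begin{lemma}\label{lem:down}
The attainable powers, rates, and loads form a convex set. If $(R_1,R_2)$ is attainable at powers $(P_1,P_2)$ with loads $L_i\le D_i$, then it is achievable on the AWGN TWRC. Both statements also hold for non-adaptive users.
\end{lemma}

\begin{IEEEproof}
Concatenating protocols gives convexity. For the second statement, divide time into frames of $n'$ channel uses, where $n'P_i\ge n(P_i+\zeta)$ and $n'D_i\ge n(L_i+2\zeta)$. We can let $n'/n\to1$ as $\zeta\to0$. Run many independent copies of the protocol, placing round $l$ of copy $b$ in frame $b+2l$. A frame holds at most one instance of each round, so the rounds fit.

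In the following frame, the relay maps the tuple of all indices produced to a codeword of an independent random Gaussian codebook of power just below $P_0$. User $j$ searches the product of its lists, which has at most $e^{n(L_i+\zeta)}\le e^{n'D_i-n\zeta}$ elements. By the usual random coding argument it finds the tuple with probability tending to one, in time for the next round. The start-up frames are negligible when the number of copies is large.
\end{IEEEproof}

We will repeatedly use the following fact~\cite{sw}. Let $(V^n,S^n)$ be i.i.d., with $V$ discrete and $H(V|S)<\infty$. The sequences with $p(v^n|S^n)\ge e^{-n(H(V|S)+\zeta)}$ form a list of size at most $e^{n(H(V|S)+\zeta)}$, which contains $V^n$ with high probability. A random bin index of rate $H(V|S)+2\zeta$ then identifies $V^n$. For binary $V$, the binning can be linear. From now on we omit such arbitrarily small slacks from rates.

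\subsection{Compress-Forward}

\begin{lemma}\label{lem:cf}
For all $P_1,P_2,d>0$, the rates $R_i=C_i-C(d^2/12)$ are attainable with loads
\[
L_i=C_i+\tfrac12\log\big(2\pi e(d^{-2}+1/12)\big).
\]
\end{lemma}

\begin{IEEEproof}
The users employ random Gaussian codebooks. For each output, the relay announces the integer $V$ nearest to $(Y+\Theta)/d$, where $\Theta$ is a shared dither, uniform on $[-d/2,d/2]$. The error $dV-\Theta-Y$ is uniform and independent of $(X_1,X_2,Z)$, and $H(V|X_j,\Theta)=h(X_i+Z+\Theta)-\log d$~\cite{zf}. The Gaussian entropy bound shows that this is at most $L_i$. User $j$ sees $X_i$ in independent noise of variance $1+d^2/12$, so it can decode at the rate $C(P_i/(1+d^2/12))\ge R_i$.
\end{IEEEproof}

\section{Selective-Compress-Forward}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1]$ there is a finite $K$, depending only on $\eta$, such that on every AWGN TWRC with $s\ge K\Delta$, adaptive users achieve
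\begin{equation}\label{eq:main}
(R_1,R_2)=(C_1-\eta\Delta,\;C_2-\eta\Delta).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:wide}
Fix $N_1,N_2,a_0,a_1,a_2>0$, let $P_i=a_i\varepsilon$ with $\varepsilon\to0$, and put $\mu=\min\{a_0/N_2-a_1,\,a_0/N_1-a_2\}$. If $\mu>0$, the capacity region is within distance $o(\varepsilon^2)$ of the rectangle
\[
0\le R_i\le \frac{a_i\varepsilon}{2}-\frac{a_i^2\varepsilon^2}{4},\qquad i=1,2.
\]
If $\mu<0$, it equals the cut-set region for all small $\varepsilon$.
\end{corollary}

\begin{IEEEproof}
We have $s=\mu\varepsilon/2+O(\varepsilon^2)$ and $\Delta\le a_1a_2\varepsilon^2/2$. If $\mu>0$, Theorem~\ref{thm:main} applies to each fixed $\eta$ once $\varepsilon$ is small, and Theorem~\ref{thm:cut} is the converse. If $\mu<0$, then eventually $s\le-\Delta$, and Theorem~\ref{thm:cdf} applies.
\end{IEEEproof}

We first describe SCF for general signals, and then choose the signals.

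\subsection{The Coding Scheme}

Group the uplink uses into super-symbols of $\ell$ slots. Let $T_1,T_2,A_1,A_2$ be independent and finite-valued, with $A_i$ uniform, and write $T=(T_1,T_2)$. Let $\bX_i\in\mathbb{R}^\ell$ be a function of $(T_i,A_i)$ with $\E\|\bX_i\|^2\le\ell P_i$, and let $\bY$ be the uplink output. Let $B_i$ be a function of $(T,A_i)$, and let $V$ be a discrete function of $(T,\bY)$ with $H(V|T)<\infty$.

The relay will decode $T$, $B_1$, and $B_2$, and forward $V$. The important point is that $B_i$ may depend on $T_j$, which user $i$ learns only after it has sent $A_i$.

\begin{lemma}\label{lem:scf}
Define $R_1$ and $R_2$ by
\begin{equation}\label{eq:scf}
\ell R_i=I(T_i;\bY)+I(B_i;\bY|T)+I(A_i;V|T,B_i,A_j).
\end{equation}
If $H(A_i)<\ell R_i$ for $i=1,2$, these rates are attainable with loads $L_i=C_i+H(V|T)/\ell$. If $B_1$ and $B_2$ are constant, the users are non-adaptive.
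\end{lemma}

\begin{IEEEproof}
Put $r_i=I(T_i;\bY)$, $h_i=H(B_i|\bY,T)$, and $h_i'=H(A_i|V,T,B_i,A_j)$. By independence,
\[
H(A_i)=H(B_i|T)+H(A_i|T,B_i,A_j).
\]
Hence $r_i-h_i-h_i'=\ell R_i-H(A_i)>0$.

Each round has $n$ super-symbols. In round $b$, user $i$ lets $A_i^n(b)$ be a fresh part of its message. It selects $T_i^n(b)$ from a new i.i.d.\ random codebook of rate $r_i$ per super-symbol. The index $m_i(b)$ of this codeword is composed as in the table.
\begin{center}
\begin{tabular}{|l|p{0.66\columnwidth}|}
\hline
$m_i(b)$ holds & a bin index of $B_i^n(b-1)$ of rate $h_i$, a bin index of $A_i^n(b-1)$ of rate $h_i'$, and a fresh message of rate $r_i-h_i-h_i'$\\
\hline
Relay decodes & $m_i(b)$ and then $B_i^n(b-1)$, for $i=1,2$\\
\hline
It announces & $m_i(b)$ and a second bin index of $B_i^n(b-1)$ of rate $I(B_i;\bY|T)$, for $i=1,2$, and $V^n(b-1)$\\
\hline
\end{tabular}
\end{center}
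The first round carries no bin indices, and the last carries dummy sequences $A_i^n$. User $i$ can compute $B_i^n(b-1)$ in time, because $m_j(b-1)$ has been announced. This is the only use of adaptation.

To bound the probability of a first error, analyze each step with all earlier decisions replaced by the true values. The codebooks of round $b$ are independent of each other and of the indices $m_i(b)$. So the super-symbols of each round are i.i.d.\ with the law specified above.

The relay decodes $m_i(b)$ by treating the other user as noise. It recovers $B_i^n(b-1)$ from the first bin index and $(\bY^n,T^n)(b-1)$. User $j$ recovers $B_i^n(b-1)$ from $T^n(b-1)$ and the two bin indices, whose rates add up to $H(B_i|T)$. It then recovers $A_i^n(b-1)$ from the index of rate $h_i'$. With many rounds, user $i$ thus conveys $H(A_i)+r_i-h_i-h_i'=\ell R_i$ nats per super-symbol.

User $j$ already knows its own indices and $T^n(b-1)$. Its list therefore has exponent $r_i+I(B_i;\bY|T)+H(V|T)$. By independence, the first two terms add up to at most $I(T_i,A_i;\bY|T_j,A_j)\le\ell C_i$.
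\end{IEEEproof}

\subsection{Sparse Binary Signals}

Let $0<Q\le1$ be a pulse energy, and put $\alpha_i=P_i/Q$. We let $P\to0$ with $Q$ fixed, and write $O_Q(\cdot)$ for terms whose constants depend only on $Q$.

\begin{lemma}\label{lem:est}
(a) Let $X_1,X_2$ be independent, with $X_i=\pm\sqrt Q$ with probability $\alpha_i/2$ each and $X_i=0$ otherwise. Then
\begin{equation}\label{eq:sparse}
I(X_1,X_2;Y)\ge C(P)-Q^2P^2/24-O_Q(P^3).
\end{equation}
(b) For independent uniform signs $U_1,U_2$,
\begin{equation}\label{eq:dep}
I\big(U_1;U_2\,\big|\,\sqrt Q(U_1+U_2)+Z\big)\ge\tfrac12Q^2(1-4Q).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a finite-valued input $S$, let $f$ be the density of $S+Z$ divided by that of $Z$. If $f\ge\beta>0$, Taylor's theorem gives $f\log f\le(f-1)+(f-1)^2/(2\beta)$. Hence
\begin{align}
I(S;S+Z)&=\tfrac12\E S^2-\E[f(Z)\log f(Z)]\nonumber\\
&\ge\tfrac12\E S^2-\E[(f(Z)-1)^2]/(2\beta).\label{eq:chi}
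\end{align}
Let $f_1$ and $f_2$ be the ratios for $\sqrt QU_1$ and $\sqrt Q(U_1+U_2)$. Both are square integrable. Also $f_1(y)=e^{-Q/2}\cosh(\sqrt Qy)$, and
\[
\E[(f_1(Z)-1)^2]=\cosh Q-1\le Q^2/2+Q^4/12.
\]

(a) For $S=X_1+X_2$ we have
\[
f-1=(P/Q)(f_1-1)+\alpha_1\alpha_2(f_2-2f_1+1)
\]
and $f\ge1-P/Q$. So \eqref{eq:chi} is at least $P/2-P^2/4-Q^2P^2/24-O_Q(P^3)$, which gives \eqref{eq:sparse}.

(b) By \eqref{eq:chi} with $\beta=e^{-Q/2}$,
\[
2I(U_1;\sqrt QU_1+Z)\ge Q-\tfrac12Q^2(1+Q).
\]
The left side of \eqref{eq:dep} equals $2I(U_1;\sqrt QU_1+Z)$ minus $I(U_1,U_2;\sqrt Q(U_1+U_2)+Z)$. The latter is at most $C(2Q)\le Q-Q^2+4Q^3/3$.
\end{IEEEproof}

Part (a) says that sparse signals are almost as good as Gaussian signals. Part (b) locates the penalty: a fraction $\alpha_1\alpha_2$ of the slots are collisions, each creates a dependence of about $Q^2/2$, and $\alpha_1\alpha_2Q^2/2=P_1P_2/2\approx\Delta$.

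Uncoded signs would violate the condition $H(A_i)<\ell R_i$. We therefore need a code of rate below $Q/2$ that retains \eqref{eq:dep}.

Let $\boldsymbol c:\{1,\dots,M\}\to\{\pm1\}^k$ be a code. In a \emph{simple collision}, each user sends $\sqrt Q\,\boldsymbol c(A_i')$ in $k$ slots, with each symbol multiplied by a known sign, and exactly one slot is common to the two users. The messages $A_i'$ are independent and uniform. Let $\bY'$ be the $2k-1$ outputs.

\begin{lemma}\label{lem:code}
For each $Q\in(0,1/10]$ there are a code with $\log M<kQ/2$ and a finite scalar quantizer $q$ such that, in every simple collision and for $i=1,2$,
\begin{equation}\label{eq:gain}
I(A_i';q(\bY')|A_j')-I(A_i';\bY')\ge\tfrac12Q^2(1-5Q),
\end{equation}
where $q$ acts on each coordinate.
\end{lemma}

\begin{IEEEproof}
Choose $\rho\in(C(Q),Q/2)$, and draw $M=\lfloor e^{k\rho}\rfloor$ codewords with i.i.d.\ uniform signs. For a position $u$, consider the channel that reveals $c_u$ exactly and gives $\sqrt Qc_v+Z_v$ for every $v\ne u$. Compare its output law under a uniformly chosen codeword with that under an i.i.d.\ uniform input. By the soft covering lemma~\cite[Sec.~VII]{cuff}, their expected total variation distance is at most
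\[
\Pr\{\imath>\tau\}+\tfrac12\sqrt{e^\tau/M}
\]
for every $\tau$, where $\imath$ is the information density under the i.i.d.\ input. Here $\imath$ is $\log2$ plus $k-1$ i.i.d.\ terms with mean at most $C(Q)$ and finite fourth moment. For $\tau=k(\rho+C(Q))/2$, the bound is $O_Q(k^{-2})$. Summing over $u$, we find a code for which all $k$ distances are at most some $\beta_k=O_Q(1/k)$.

In a simple collision, let $U_i$ be the sign that user $i$ sends in the common slot. Then
\begin{align*}
I(A_i';\bY'|A_j')-I(A_i';\bY')&=I(A_1';A_2'|\bY')\\
&\ge H(U_1|\bY')-H(U_1|U_2,\bY').
\end{align*}
The law of $(U_1,U_2,\bY')$ is within $2\beta_k$ of a law under which $U_1$ and $U_2$ are independent uniform signs, independent of the outputs in the other $2k-2$ slots. Under that law the last expression is the left side of \eqref{eq:dep}.

The conditional entropy of a binary variable changes by at most $\beta\log2+h_{\rm b}(\beta)$ between laws at distance $\beta\le1/2$, where $h_{\rm b}$ is the binary entropy. (Couple the two laws, and condition on whether they agree.) So for large $k$, \eqref{eq:gain} holds strictly with $\bY'$ in place of $q(\bY')$.

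Fix such a code. Along refining finite quantizers that generate the Borel sets, $I(A_i';q(\bY')|A_j')\to I(A_i';\bY'|A_j')$. There are finitely many choices of positions and signs, so one $q$ serves for all of them.
\end{IEEEproof}

\subsection{SCF with Time Hopping}

\begin{lemma}\label{lem:low}
For each $Q\in(0,1/10]$ there are $p\in(0,1/2]$ and $K_0<\infty$ with the following property. If $P\le p$ and $\min\{P_1,P_2\}\ge QP$, the rates $C_i-QP^2$ are attainable with loads $C_i+K_0P^2$.
\end{lemma}

\begin{IEEEproof}
Take $k,M,\boldsymbol c,q$ from Lemma~\ref{lem:code}. They depend only on $Q$. We apply Lemma~\ref{lem:scf}, choosing $\ell$ last.

\emph{Signals.} The pattern $T_i\in\{0,\pm1\}^\ell$ has i.i.d.\ entries, equal to $\pm1$ with probability $\alpha_i/2$ each. Slot $t$ is \emph{active} for user $i$ if $T_{it}\ne0$. Let $A_i$ consist of $\lfloor\alpha_i\ell/k\rfloor$ independent uniform elements of $\{1,\dots,M\}$, called \emph{packets}. Concatenate their codewords, and extend the result by $+1$'s. If $t$ is the $u$-th active slot of user $i$, then $X_{it}$ is $\sqrt QT_{it}$ times the $u$-th symbol of this string. In inactive slots $X_{it}=0$.

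Because the signs in $T_i$ are uniform, $\bX_i$ is i.i.d.\ with the law in Lemma~\ref{lem:est}(a). Also $T_j$ is independent of $(T_i,A_i)$, and $I(X_j;Y|X_i)\le C_j$. Therefore
\begin{multline}\label{eq:base}
I(T_i;\bY)+I(A_i;\bY|T)\ge I(T_i,A_i;\bY)=\ell I(X_i;Y)\\
\ge\ell\big[C_i-\Delta-Q^2P^2/24-O_Q(P^3)\big].
\end{multline}

\emph{Selection.} A packet is \emph{complete} if all $k$ of its symbols are sent. Let $\mathcal S$ be the set of pairs of complete packets, one from each user, that share exactly one slot and occupy no other slot active for both users. This set is determined by $T$. Let $B_i$ consist of all packets of user $i$ that are not in such a pair. Let $V$ consist of the values $q(Y_t)$ in the slots occupied by pairs in $\mathcal S$.

Given $T$, each pair in $\mathcal S$ is a simple collision. Its messages and outputs are independent of all other messages and outputs. So $I(A_i;\bY|T)-I(B_i;\bY|T)$ is the expected sum of $I(A_i';\bY')$ over $\mathcal S$. Likewise, the last term of \eqref{eq:scf} is the expected sum of $I(A_i';q(\bY')|A_j')$. By \eqref{eq:gain},
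\begin{equation}\label{eq:rate}
\ell R_i\ge I(T_i;\bY)+I(A_i;\bY|T)+\tfrac12Q^2(1-5Q)\,\E|\mathcal S|.
\end{equation}

\emph{Counting.} A slot $t$ is active for both users with probability $\alpha_1\alpha_2$. Condition on this, and consider the at most $2k-2$ other slots within $k-1$ places of $t$ in user $i$'s list of active slots. They are determined by $T_i$, so each is active for user $j$ with probability $\alpha_j$. If none is, for either user, and $t$ lies in a complete packet of each user, then $t$ is the common slot of a pair in $\mathcal S$.

The number of active slots of user $i$ has mean $\alpha_i\ell$ and variance at most $\ell$. On average, then, at most $\sqrt\ell+k$ of them lie outside complete packets. Hence
\begin{equation}\label{eq:count}
\frac{P_1P_2}{Q^2}\Big(1-\frac{2kP}{Q}\Big)-\frac{2(\sqrt\ell+k)}{\ell}\le\frac{\E|\mathcal S|}{\ell}\le\frac{P_1P_2}{Q^2}.
\end{equation}

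\emph{Rates and loads.} Choose $\ell$ with $(\sqrt\ell+k)/\ell\le P^3$. Combining \eqref{eq:base}--\eqref{eq:count} with \eqref{eq:delta} and $P_1P_2\le P^2/4$ gives
\[
R_i\ge C_i-\Big(\frac{5Q}{8}+\frac{Q^2}{24}\Big)P^2-O_Q(P^3)\ge C_i-QP^2
\]
for small $P$.

To check the condition in Lemma~\ref{lem:scf}, put $\theta=2\log M/(kQ)<1$, so that $H(A_i)\le\ell\theta P_i/2$. Since $QP\le P_i$, we have $R_i\ge P_i(1/2-5P/4)$. This exceeds $\theta P_i/2$ for small $P$.

Finally, if $q$ has $|q|$ levels, then by \eqref{eq:count},
\[
H(V|T)/\ell\le 2k\log|q|\cdot P_1P_2/Q^2\le K_0P^2 .
\]
\end{IEEEproof}

\subsection{SCF with Time-Division Multiplexing}

To handle arbitrary SNRs, we let the weaker user transmit for only part of the time, as in the time-division scheme of~\cite{okj}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume $P_1\ge P_2$. Put $\bar P=\min\{P_1,1\}$ and $\delta=\eta/6$. Since $C(x)\ge x/4$ on $[0,1]$, \eqref{eq:delta} gives
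\begin{equation}\label{eq:dlow}
\Delta\ge \bar PP_2/12\qquad\text{if }P_2\le1.
\end{equation}

\emph{Step 1: $P_2\ge\delta\bar P$.} We show that the rates $C_i-\eta\Delta/2$ are attainable with loads $C_i+K\Delta$. Let $Q=\eta\delta/96$, and take $p$ and $K_0$ from Lemma~\ref{lem:low}.

If $P\le p$, then $P_2\ge\delta P/2\ge QP$, and \eqref{eq:dlow} gives $P^2\le48\Delta/\delta$. Lemma~\ref{lem:low} proves the claim for $K\ge48K_0/\delta$.

If $P>p$, then $P_1\ge p/2$ and $P_2\ge\delta p/2$. As $\Delta$ increases in both powers, it is at least some $\Delta_*>0$ that depends only on $\eta$. Apply Lemma~\ref{lem:cf} with $C(d^2/12)=\eta\Delta_*/2$. The excess load $L_i-C_i$ depends only on $\eta$, so it is at most $K\Delta_*$ for a suitable $K$.

\emph{Step 2: $P_2<\delta\bar P$.} Put $P_2'=\delta\bar P$ and $\lambda=P_2/P_2'$. For a fraction $\lambda$ of the time, use Step 1 at powers $(P_1,P_2')$, whose penalty we denote by $\Delta'$. For the rest, user 2 is silent, and the relay decodes and announces user 1's message, with rate and load $C_1$.

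The penalty is concave in $P_2$ and vanishes at $P_2=0$, so $\lambda\Delta'\le\Delta$. From $x/2-x^2/4\le C(x)\le x/2$, concavity, and \eqref{eq:dlow},
\[
0\le C_2-\lambda C(P_2')\le P_2P_2'/4\le3\delta\Delta=\eta\Delta/2.
\]
The averaged rates are thus at least $C_i-\eta\Delta$, and the averaged loads are at most $C_i+K\Delta$.

In both cases the loads are at most $D_i$ when $s\ge K\Delta$, and Lemma~\ref{lem:down} completes the proof.
\end{IEEEproof}

\begin{remark}
The new content is the case in which both SNRs are low; the other cases need only compress-forward and time sharing. We have not optimized $K$, and the value given by the proof is very large.
\end{remark}

\subsection{SCF with Non-Adaptive Users}

\begin{theorem}\label{thm:nonad}
For every $\eta\in(0,1]$ there are $p'>0$ and $K'<\infty$ such that non-adaptive users achieve \eqref{eq:main} on every AWGN TWRC with $P\le p'$ and $s\ge K'P\log(1/P)$.
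\end{theorem}

\begin{IEEEproof}
Use the signals in the proof of Lemma~\ref{lem:low}, with $B_1$ and $B_2$ constant. Put $d=P^2$, and let $V$ consist of $\lfloor Y_t/d\rfloor$ for every slot active for at least one user. On average there are at most $\ell P/Q$ such slots. Each has an output of bounded second moment given $T$, and so contributes at most $\log(1/d)+O(1)$ to $H(V|T)$. Thus $H(V|T)/\ell=O_Q(P\log(1/P))$.

The last term of \eqref{eq:scf} is now
\[
I(A_i;\bY|T)+I(A_1;A_2|\bY,T)-I(A_i;\bY|V,T,A_j).
\]
The middle term is at least $\frac12Q^2(1-5Q)\E|\mathcal S|$, by \eqref{eq:gain} and the independence of the simple collisions.

For the subtracted term, note that the outputs are independent given $(V,T,A_1,A_2)$. In an active slot, $Y_t$ is then a unit-variance Gaussian with mean in $[-2,2]$, restricted to an interval of length $d$. Its density is at most $e^{2d}$ times that of the zero-mean Gaussian restricted to the same interval. In the other slots $Y_t$ is pure noise. Bounding the mutual information by the divergence from these zero-mean laws gives
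\[
I(A_i;\bY|V,T,A_j)\le2d\,\ell P/Q=\ell\,O_Q(P^3).
\]

So Lemma~\ref{lem:low} holds for non-adaptive users, with new constants and with loads $C_i+K_0P\log(1/P)$. Now repeat the proof of Theorem~\ref{thm:main} with $p'=p/2$. In Step 2 the total power $P_1+P_2'$ lies in $[P,2P]$, so only the first case of Step 1 occurs. The excess load is at most $2K_0P\log(1/P)$.
\end{IEEEproof}

\begin{remark}
With constant $B_i$, Lemma~\ref{lem:scf} is a form of partial decoding with compression~\cite{gtn}, and the gain comes from the choice of signals. In particular, any fixed downlink, however weak, suffices for \eqref{eq:main} without adaptation as the uplink SNRs tend to zero.
\end{remark}

\section{Functional-Decode-Forward with\\ Adaptive Users}

SCF forwards a little noise, so it is not downlink optimal. We now show that CDF can be beaten at second order within the downlink-optimal class considered in~\cite{okj}.

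\begin{theorem}\label{thm:fdf}
For every $\delta\in(0,1]$ there are $c,p>0$ with the following property. If $\delta P_1\le P_2\le P_1\le p$, there is a pair $(R_1,R_2)$ with
\[
R_1+R_2\ge C(P)+c\Delta
\]
that adaptive users achieve on every downlink with $D_1\ge R_1$ and $D_2\ge R_2$. If $P_1=P_2$, we can take $R_1=R_2$.
\end{theorem}

\begin{IEEEproof}
For independent uniform signs $U_1,U_2$ and $Y^*=\sqrt{Q^*}(U_1+U_2)+Z$, put
\[
G=H(U_1,U_2|Y^*)-2H(U_1U_2|Y^*).
\]
As $Q^*\to\infty$, the output determines $U_1+U_2$, so $G\to\frac12\log2$. Fix $Q^*$ with $G\ge1/4$. Then fix an integer $m\ge0$ such that $Q=2^{-m}Q^*$ satisfies $Q\le1$ and $Q^2/24\le\delta/(32Q^{*2})$.

\emph{First round.} In $n$ slots, user $i$ sends $\sqrt QT_{it}U_{it}$. Now $T_i^n$ comes from a random Bernoulli$(\alpha_i)$ codebook, of rate $I(T_1;Y)$ for user 1 and $I(T_2;Y|T_1)$ for user 2. The signs $U_{it}$ in the active slots are uncoded message bits. The relay decodes and announces both patterns. The messages in this round total
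\begin{equation}\label{eq:first}
n\big[I(T_1,T_2;Y)+H(X_1,X_2|T_1,T_2)\big]
\end{equation}
nats. All counts below concentrate around their means. We size messages and lists accordingly, padding with random bits where needed, and omit $o(n)$ terms.

\emph{Disclosures.} To \emph{disclose} a string of signs, a user sends the relay a bin index of that string. Its length is the conditional entropy of the string given the first-round outputs, the patterns, and the earlier disclosures. The relay recovers the string and announces it.

Each bin index is sent in a further round, using a multiple-access code at powers $(P_1,P_2)$ and rates $(P_i/P)C(P)$. In that round the other user sends a fresh message, which the relay also announces. The bin index itself is not announced.

First, both users disclose their signs in the slots where they are alone. Each remaining active slot is a \emph{group} of level 0. A group of level $l$ consists of $2^l$ slots in which the users' sign vectors are $U_1\boldsymbol v$ and $U_2\boldsymbol v$, with $\boldsymbol v$ known to all. Given the disclosures, the signs $U_1,U_2$ of all groups are independent and uniform.

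For $l=0,\dots,m-1$, pair up the groups of level $l$. For a pair with signs $(U_1,U_2)$ and $(U_1',U_2')$, the users disclose $U_1U_1'$ and then $U_2U_2'$. If these agree, the pair forms a group of level $l+1$. Otherwise the users also disclose $U_1$ and then $U_2$. Each step is done for all pairs at once. After multiplication of the outputs by $\boldsymbol v$, the pairs are i.i.d., so the binning succeeds. An unpaired group is disclosed outright.

Each level reduces the number of groups by a factor of four. We are left with $g=n\alpha_1\alpha_24^{-m}=nP_1P_2/Q^{*2}$ groups. For each, projecting the outputs on $\boldsymbol v$ gives a sufficient statistic distributed as $Y^*$. Following~\cite{km}, both users apply the same random linear binning, of length $gH(U_1U_2|Y^*)$, to their remaining signs, and send the results as before. The relay adds the two indices, recovers the products $U_1U_2$, and announces them. Each user now knows all of the other's signs.

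\emph{Loads.} Each sign announced about user $i$, including each final product, gives user $j$ exactly one new bit of $W_i$. The patterns and the fresh messages are announced at their own rates. So $L_i=R_i$.

\emph{Rates.} By the chain rule, disclosing all signs would take $nH(X_1,X_2|Y,T_1,T_2)$ nats of bin indices. The last step saves $gG$ of these. Let the further rounds take $\tau n$ slots in total. User $i$ sends at most $n\alpha_i\log2$ nats of bin indices, at a rate of at least $P_i/4$ when $P\le1$. Hence $\tau\le6/Q$.

The further rounds carry $\tau nC(P)$ nats, all of which are fresh messages except the bin indices. Adding \eqref{eq:first}, we obtain
\[
(1+\tau)(R_1+R_2)=I(X_1,X_2;Y)+\frac{P_1P_2G}{Q^{*2}}+\tau C(P).
\]
Now use \eqref{eq:sparse}, the bound $P^2\le4P_1P_2/\delta$, and the choice of $Q$:
\[
R_1+R_2-C(P)\ge\frac{1}{1+\tau}\Big[\frac{P_1P_2}{8Q^{*2}}-O_Q(P^3)\Big].
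\]
By \eqref{eq:delta}, this is at least $c\Delta$ for small $P$, with $c>0$ depending only on $\delta$. Lemma~\ref{lem:down} gives achievability. If $P_1=P_2$, time sharing with the mirrored protocol equalizes the rates.
\end{IEEEproof}

\section{Sum Rate Comparison}

Let $P_1=P_2=x$ and $P_0/N_1=P_0/N_2=\kappa x$, with $\kappa$ fixed and $x\to0$. For $\kappa<1$, CDF eventually achieves the sum capacity $2C(\kappa x)$. For $\kappa\ge1$, the sum rates up to $o(x^2)$ are as follows, where $c>0$ is the constant in Theorem~\ref{thm:fdf} for $\delta=1$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
CDF & $x-x^2$\\
\hline
Adaptive FDF, $\kappa\ge1$ & at least $x-(1-c/2)x^2$\\
\hline
SCF, $\kappa>1$ & $x-x^2/2$\\
\hline
Cut-set bound & $x-x^2/2$\\
\hline
\end{tabular}
\end{center}
Decoding a lattice sum at SNR $y$ gives the sum rate $\log(1/2+y)\le y/2$~\cite{nws}. Even when used in bursts, it is therefore worse than CDF at first order.

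Suppose that each user spends $1+u$ times the minimum energy per bit, that is, $x/(R_1+R_2)=1+u$. As $u\to0$, CDF supports the sum rate $u+o(u)$, while for $\kappa>1$ the channel supports $2u+o(u)$. At a given energy per bit for the users, the factor of two that lattice codes gain over CDF at high SNR is thus also available at low SNR. This comparison does not count the relay's energy, for which any $\kappa>1$ is enough.

Two questions remain open. We have not determined the second-order term when the margin is of the order of $\Delta$, which includes $\kappa=1$; for that channel we show only that CDF does not attain it. Nor have we shown that adaptation is necessary in Theorems~\ref{thm:main} and~\ref{thm:fdf}.

\end{document}
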